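# Approximate inverse preconditioners with optimal singular value clustering and no growth of the condition number, for positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fasano and Roma (Comput Optim Appl 65:399–429, 2016) proved that $h$ steps of a Krylov-subspace method, applied to a positive definite $A\in\mathbb R^{n\times n}$, yield a preconditioner $M$ such that at least $h-3$ singular values of $MA$ take a prescribed value. We give a preconditioner with the same form and the same order of cost. For every $\tau>0$ it is positive definite, and it makes at least $h-1$ singular values and $h$ eigenvalues of $MA$ equal to $\tau$. If $\tau$ belongs to a nonempty interval computed from the same data, then all the singular values of $MA$ lie between the extreme eigenvalues of $A$, so that the Euclidean condition numbers satisfy $\kappa(MA)\le\kappa(A)$. For $h<n$ and almost every $A$, no algorithm using $h$ adaptive matrix–vector products achieves larger multiplicities at a cluster point it specifies. For $n\ge h+5$, our preconditioners are, up to a scalar factor, the only positive definite ones that guarantee both a fixed $h$-fold eigenvalue and $\kappa(MA)\le\kappa(A)$ for all matrices compatible with the data. In contrast, the standard limited memory preconditioner can give $\kappa(MA)\ge\kappa(A)^{3/2}/64$ for every scaling. All results assume exact arithmetic.

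**Keywords** Preconditioners · Positive definite linear systems · Krylov-subspace methods · Singular values · Quasi-Newton updates

## 1 Introduction

We consider preconditioners for the linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$

where $A$ is symmetric positive definite and is available only through matrix–vector products. This is the usual situation in Truncated Newton methods for convex problems. The products computed by a few Krylov iterations can then be reused to build an approximate inverse $M$ of $A$. The eigenvalues of $MA$ govern the preconditioned Conjugate Gradient (CG) method. Its extreme singular values are the best constants relating the preconditioned residual $M(b-Ax)$ to the Euclidean error $A^{-1}b-x$.

Extending [5], Fasano and Roma [7] built a class of preconditioners, with parameters $a$ and $\delta$, from $h$ Krylov steps. Their main result [7, Theorem 4.3] states that at least $h-3$ singular values of $MA$ equal $1/\delta^2$, and at least $h-2$ when $a=0$. It does not locate the other singular values. The report [6] gives a bound $\kappa(MA)\le\xi_h\kappa(A)$, with a problem-dependent factor $\xi_h$. Al-Baali, Caliciotti, Fasano and Roma [1] studied clustering and nonexpansion of the eigenvalues for a related class, designed for indefinite systems.

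For positive definite systems, the strongest comparable result we know concerns the Limited Memory Preconditioner (LMP) of Gratton, Sartenaer and Tshimanga [8], which is closely related to L-BFGS preconditioning [9]. It clusters $h$ eigenvalues, and the remaining eigenvalues interlace those of $A$. The choice of its cluster point, when it is built from eigenvectors, is studied in [3,4]. However, $MA$ is not symmetric, and eigenvalue interlacing does not bound its singular values. We show in Sect. 6 that the LMP can raise the condition number from $\kappa(A)$ to the order of $\kappa(A)^{3/2}$.

In this paper we obtain the following from $h<n$ Lanczos steps.

- One positive definite preconditioner clusters $h-1$ singular values and $h$ eigenvalues at any prescribed $\tau>0$. For $\tau$ in an explicit nonempty interval it also satisfies $\kappa(MA)\le\kappa(A)$ (Theorem 4.2).
- For almost every $A$, both multiplicities are the largest obtainable from $h$ products, even with adaptivity, randomization and nonsymmetric $M$ (Theorem 4.3 and Corollary 4.4).
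- If $n\ge h+5$, no other positive definite preconditioner, up to scaling, guarantees from these data both a fixed $h$-fold eigenvalue and $\kappa(MA)\le\kappa(A)$ (Theorem 4.5).

The preconditioner uses a geometric mean of the block BFGS and DFP corrections. For $h=1$, and up to scaling, this is a self-dual update of Oren and Spedicato [11], who were concerned with the conditioning of the inverse Hessian approximations themselves. Our eigenvalue statements parallel those of [8]. To our knowledge, the singular value bounds, their optimality and the uniqueness result are new.

The paper is organized as follows. Section 2 contains preliminaries, and Sect. 3 motivates and defines the preconditioners. Section 4 states the main results, and Sect. 5 gives some further properties. Section 6 compares preconditioners on an explicit family of matrices, and Sect. 7 concludes. The longer proofs are in the Appendix.

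As for notation, eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are numbered in *increasing* order, and $\kappa=\sigma_n/\sigma_1$. The norm is Euclidean, $e_j$ is the $j$-th unit vector and $\oplus$ is the direct sum of matrices. We write $X\succ0$ ($X\succeq 0$) for a symmetric positive definite (semidefinite) matrix.

## 2 Preliminaries

Let $A\succ0$ and $1\le h\le n-1$. After $h$ steps of the Lanczos process, or of CG, we have

$$AR=RT+\rho\,u_{h+1}e_h^T,\qquad R=(u_1\cdots u_h),\tag{2.1}$$

where $u_1,\dots,u_{h+1}$ are orthonormal and $T\succ0$ is tridiagonal. We call this the *Lanczos case*.

We work more generally with any $R\in\mathbb R^{n\times h}$ with orthonormal columns. The *data* are $R$ and $Y=AR$, and $\mathcal K$ is the range of $R$. Put $m=n-h$ and complete $R$ to an orthogonal matrix $(R\mid E)$. All $n\times n$ block matrices are written in this basis. Then

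$$A=\begin{pmatrix}T&C^T\\ C&Z\end{pmatrix}=L\,(T\oplus S)\,L^T,\qquad L=\begin{pmatrix}I_h&0\\ G&I_m\end{pmatrix},\tag{2.2}$$

where $G=CT^{-1}$ and $S=Z-CT^{-1}C^T\succ0$. The data determine $T$ and $C$, but give no information on $S$. Hence the set of *compatible* matrices,

$$\mathcal A=\{\tilde A\succ0:\ \tilde AR=Y\},$$

is parametrized by $S\succ0$. "Almost every $A\in\mathcal A$" refers to Lebesgue measure on the symmetric matrices $S$.

Let $r$ be the rank of $C$. In the Lanczos case we take $u_{h+1}$ as the first column of $E$, so that $C=\rho e_1e_h^T$ and $r\le1$. Define

$$D=(I_m+GG^T)^{1/2},\qquad D_0=(I_h+G^TG)^{1/2},\qquad g=\|D\|=\|D_0\|,$$

$$U=\begin{pmatrix}I_h\\ G\end{pmatrix}D_0^{-1},\qquad V=\begin{pmatrix}-G^T\\ I_m\end{pmatrix}D^{-1},\qquad \hat S=D^{-1}SD^{-1}.$$

Both $U$ and $V$ have orthonormal columns. From (2.2),

$$A=A_0+ESE^T,\qquad A^{-1}=RT^{-1}R^T+V\hat S^{-1}V^T,\tag{2.3}$$

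where $A_0=YT^{-1}Y^T=UD_0TD_0U^T$. Finally, set

$$\theta=\lambda_1(T),\qquad \eta=\|A_0\|,\qquad \mathcal J=[\,g\theta,\ \eta/g\,].\tag{2.4}$$

Thus $\theta$ is the smallest Ritz value and $\eta$ is the largest harmonic Ritz value. The numbers $g,\theta,\eta$ depend only on the data.

**Lemma 2.1** *For every $A\in\mathcal A$:*

(i) *$\lambda_j(A)\le\lambda_j(\hat S)\le\lambda_j(D^{-1}S)\le\lambda_j(S)\le\lambda_{j+h}(A)$, for $j=1,\dots,m$;*

(ii) *$\lambda_1(A)\le\theta$ and $g^2\theta\le\eta\le\lambda_n(A)$. In particular, $\mathcal J$ is nonempty and contains $\sqrt{\theta\eta}$.*

*Proof* By (2.2) we have $\hat S=V^TAV$ and $S^{-1}=E^TA^{-1}E$, so Cauchy interlacing gives the outer inequalities in (i). The three middle terms are the eigenvalues of the pencils $(S,D^2)$, $(S,D)$ and $(S,I_m)$. Since $D^2\succeq D\succeq I_m$, the Courant–Fischer theorem gives the inner inequalities.

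For (ii), $T=R^TAR$ gives $\lambda_1(A)\le\theta$, and $A\succeq A_0$ gives $\eta\le\lambda_n(A)$. Finally, $D_0TD_0\succeq\theta D_0^2$ gives $\eta\ge g^2\theta$. □

## 3 Motivations for the new class of preconditioners

In the Lanczos case, write $R_+=(R\mid u_{h+1})$. The preconditioners of [7] are

$$M^\sharp(a,\delta)=I_n-R_+R_+^T+R_+\begin{pmatrix}\delta^2T&ae_h\\ ae_h^T&1\end{pmatrix}^{-1}R_+^T.\tag{3.1}$$

The next lemma explains where their clustered singular values come from.

**Lemma 3.1** *Let $M$ be symmetric and nonsingular, let $\tau>0$, and suppose that $MAx=\tau x$ for all $x$ in a subspace $\mathcal X$. Then $\tau$ is a singular value of $MA$ of multiplicity at least $\dim\{x\in\mathcal X: Ax\in\mathcal X\}$.*

*Proof* The matrix $B=\tau M^{-1}$ agrees with $A$ on $\mathcal X$. If $x$ and $Ax$ belong to $\mathcal X$, then $B^2x=BAx=A^2x$. The claim follows from $(MA)(MA)^T-\tau^2I_n=M(A^2-B^2)M$. □

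Take $\tau=1/\delta^2$. Whenever (3.1) is defined, $\tau M^\sharp(a,\delta)^{-1}$ agrees with $A$ on $u_1,\dots,u_{h-1}$. Hence at least $h-2$ singular values equal $\tau$ for every $a$. If $a=\delta^2\rho$ the agreement extends to $u_h$, and the count becomes $h-1$.

This already sharpens [7, Theorem 4.3(c)]. However, the choice $a=\delta^2\rho$ can make (3.1) indefinite. Even when (3.1) remains positive definite, the other singular values can spread widely (see Sect. 6).

Both defects are removed by also changing the last diagonal entry of the inner matrix. For $\tau=1/\delta^2$ we define

$$M_\tau=I_n-R_+R_+^T+R_+\begin{pmatrix}\delta^2T&\delta^2\rho e_h\\ \delta^2\rho e_h^T&\ g+\delta^2\rho^2e_h^TT^{-1}e_h\end{pmatrix}^{-1}R_+^T,\tag{3.2}$$

where $g=(1+\rho^2\|T^{-1}e_h\|^2)^{1/2}$. Here $\eta$ is the largest eigenvalue of $T+\rho^2T^{-1}e_he_h^T$, so $\mathcal J$ is obtained from matrices of order $h$. As for (3.1), we store $h+1$ vectors and a tridiagonal matrix. One application costs $O(nh)$ operations, and no further product with $A$ is needed.

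For general data and $\tau>0$ we define

$$M_\tau=L^{-T}\left(\tau T^{-1}\oplus D^{-1}\right)L^{-1}=\tau RT^{-1}R^T+VDV^T.\tag{3.3}$$

In the Lanczos case $D=\mathrm{diag}(g,1,\dots,1)$, and (3.3) reduces to (3.2).

Replacing $VDV^T$ in (3.3) by $VD^2V^T$ gives the scaled LMP, that is, the block BFGS update of the identity:

$$M^{\rm LMP}_\tau=\tau RT^{-1}R^T+(I_n-RT^{-1}Y^T)(I_n-YT^{-1}R^T).\tag{3.4}$$

Replacing it by $VV^T$ gives the block DFP update. Our choice $D$ is the geometric mean of $D^2$ and $I_m$.

## 4 Structural properties of the preconditioners

We use the arithmetic–geometric mean inequality of Bhatia and Kittaneh [2].

**Proposition 4.1** *If $P,Q\in\mathbb R^{n\times n}$, then $2\sigma_j(PQ^T)\le\lambda_j(P^TP+Q^TQ)$ for $j=1,\dots,n$.*

The following is our main result. Recall that $r\le1$ in the Lanczos case.

**Theorem 4.2** *Let $A\succ0$, $1\le h\le n-1$ and $\tau>0$. The preconditioner (3.3) has the following properties.*

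(a) *$M_\tau\succ0$, and $M_\tau$ is the identity on $(\mathcal K+A\mathcal K)^\perp$.*

(b) *$M_\tau A$ has $h$ eigenvalues equal to $\tau$. Its remaining eigenvalues $\mu_1\le\dots\le\mu_m$ satisfy*
$$\lambda_j(A)\le\mu_j\le\lambda_{j+h}(A),\qquad j=1,\dots,m.$$

(c) *$M_\tau A$ has $h-r$ singular values equal to $\tau$. Its remaining singular values $s_1\le\dots\le s_{m+r}$ satisfy*
$$\lambda_j(A)\le s_{j+r},\qquad s_j\le\lambda_{j+h}(A),\qquad j=1,\dots,m.$$

(d) *The extreme singular values satisfy*
$$\min\{\lambda_1(A),\tau/g\}\le\sigma_1(M_\tau A)\le\sigma_n(M_\tau A)\le\max\{\lambda_n(A),\tau g\}.$$

(e) *If $\tau\in\mathcal J$, for instance if $\tau=\sqrt{\theta\eta}$, then all the eigenvalues and singular values of $M_\tau A$ lie in $[\lambda_1(A),\lambda_n(A)]$. In particular,*
$$\kappa(M_\tau A)\le\kappa(A).$$

*Proof* See the Appendix. □

The condition $\tau\in\mathcal J$ only fixes the position of the cluster relative to the rest of the spectrum. Multiplying $M_\tau$ by a positive constant moves the cluster to any desired point and leaves $\kappa(M_\tau A)$ unchanged.

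Next we show that the multiplicities in (b) and (c) cannot be increased.

**Theorem 4.3** *Fix the data, a number $\tau>0$ and a nonsingular matrix $M$, not necessarily symmetric.*

(a) *For almost every $A\in\mathcal A$, the algebraic multiplicity of $\tau$ as an eigenvalue of $MA$ is at most $h$, and its multiplicity as a singular value is at most $h-r$.*

(b) *If $M\succ0$ and $\tau$ is an eigenvalue of $MA$ of multiplicity at least $h$ for every $A\in\mathcal A$, then $MY=\tau R$.*

*Proof* See the Appendix. □

**Corollary 4.4** *Let $1\le h\le n-1$. Consider a measurable, possibly randomized algorithm that accesses $A$ through at most $h$ adaptively chosen matrix–vector products, and returns a nonsingular matrix $M$ and a number $\tau>0$. For Lebesgue-almost every $A\succ0$, with probability one, $MA$ has at most $h$ eigenvalues and at most $h-1$ singular values equal to $\tau$.*

*Proof* By orthogonalizing the queries, and adding queries if necessary, we may assume that they are $h$ orthonormal vectors $u_1,\dots,u_h$. Extend the algorithm measurably to all symmetric inputs. By Fubini's theorem we may fix its random seed.

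Draw $A$ from the Gaussian orthogonal ensemble (GOE), whose law has the same null sets as Lebesgue measure on symmetric matrices. We use a standard conditioning argument (cf. [12]). A GOE matrix is orthogonally invariant, and its first column is independent of its trailing block. By induction on $k$, conditionally on the first $k$ answers, the compression of $A$ to $\{u_1,\dots,u_k\}^\perp$ is therefore again a GOE matrix.

Taking $k=h-1$, the component of $Au_h$ in $\mathcal K^\perp$ is a nondegenerate Gaussian vector, so $r\ge1$ almost surely. Taking $k=h$, the block $Z$ has a density conditionally on all the answers. Since the answers determine $M$ and $\tau$, Theorem 4.3(a) gives the claim on the event $A\succ0$. □

The last theorem shows that (e) is sharp and characterizes our class.

**Theorem 4.5** *Fix the data.*

(a) *Let $n\ge h+r+2$. For every nonsingular $M$ and every $A\in\mathcal A$, there is $\hat A\in\mathcal A$ with the same extreme eigenvalues as $A$ and with $\kappa(M\hat A)\ge\kappa(\hat A)$.*

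(b) *If $M\succ0$ and $MY=\tau R$, then*
$$\sup_{A\in\mathcal A}\frac{\sigma_n(MA)}{\lambda_n(A)}\ge\frac{\tau g}{\eta},\qquad \inf_{A\in\mathcal A}\frac{\sigma_1(MA)}{\lambda_1(A)}\le\frac{\tau}{g\theta}.$$

(c) *Let $n\ge h+r+4$, $M\succ0$ and $\nu>0$. The following statements are equivalent:*

- *for every $A\in\mathcal A$, the matrix $MA$ has at least $h$ eigenvalues equal to $\nu$, and $\kappa(MA)\le\kappa(A)$;*
- *$M=(\nu/\tau)M_\tau$ for some $\tau\in\mathcal J$.*

*Proof* See the Appendix. □

By Theorem 4.2(d) and Lemma 2.1(ii), for $M_\tau$ the two ratios in (b) are at most $\max\{1,\tau g/\eta\}$ and at least $\min\{1,\tau/(g\theta)\}$, respectively. Hence, when $\tau$ lies above or below $\mathcal J$, the worst-case expansion on that side is the smallest possible among all $M\succ0$ with $MY=\tau R$.

## 5 Some additional features

Theorem 4.2 does not require $\mathcal K$ to be a Krylov subspace. It applies with $r\le2$ to any run of consecutive Lanczos vectors, a case for which [7, Sect. 5] notes that its theorem would have to be restated. It also applies with $r\le p$ to the block Lanczos process with block size $p$.

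The interlacing inequalities locate each unclustered value within about $h$ positions in the spectrum of $A$. The next result reduces this uncertainty to a quantity independent of $h$. Up to that error, the preconditioner removes one eigenvalue of $A$ at each Ritz value.

Let $N_X(t)$ be the number of eigenvalues of $X$ smaller than $t$. Let $N_\mu(t)$ and $N_s(t)$ be the corresponding counts for the numbers $\mu_j$ and $s_j$ in Theorem 4.2.

**Proposition 5.1** *If $t>0$ is not an eigenvalue of $T$, and $d(t)=N_A(t)-N_T(t)$, then*

$$|N_\mu(t)-d(t)|\le r,\qquad -r\le N_s(t)-d(t)\le2r.$$

*Proof* By Sylvester's law of inertia, $d(t)$ is the number of negative eigenvalues of the Schur complement

$$Z-tI_m-C(T-tI_h)^{-1}C^T.$$

For $i=0,1,2$, the matrix $S-tD^i$ differs from it by a symmetric matrix whose range lies in that of $C$. The numbers of negative eigenvalues therefore differ by at most $r$.

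By (7.3) below, $\mu_j=\lambda_j(D^{-1}S)$. Thus the numbers of negative eigenvalues of $S-tD^i$, for $i=0,1,2$, are $N_S(t)$, $N_\mu(t)$ and $N_{\hat S}(t)$. Finally, (7.5) below gives $N_S(t)\le N_s(t)\le N_{\hat S}(t)+r$. □

In [7] the solver is restarted, with the preconditioner, after $h$ steps. With $M_\tau$ such a restart loses nothing, in analogy with the relation between BFGS and CG [10].

**Proposition 5.2** *Let $x_j$ be the CG iterates from $x_0$, and let $\mathcal K_j$ be the associated Krylov subspaces. Suppose that $\mathcal K=\mathcal K_h$ and $\dim\mathcal K_{h+k}=h+k$, with $k\ge1$. Then $k$ steps of CG, preconditioned by $M_\tau$ and started at $x_h$, produce $x_{h+k}$.*

*Proof* The residual $b-Ax_h$ is a nonzero multiple of $u_{h+1}$. By (3.3), $M_\tau u_{h+1}=w/g$, where $w=u_{h+1}-\rho RT^{-1}e_h$. The subspace $\mathcal V=\ker Y^T$ contains $w$, and it is invariant under $M_\tau A$ because $Y^TM_\tau A=\tau Y^T$.

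The range of $M_\tau-I_n$ lies in $\mathcal K_{h+1}$. Hence $(M_\tau A)^jw\in\mathcal K_{h+j+1}\setminus\mathcal K_{h+j}$ for $0\le j<k$. The preconditioned search space is therefore the whole $k$-dimensional space $\mathcal V\cap\mathcal K_{h+k}$.

This space contains $x_{h+k}-x_h$, since the residuals at $x_h$ and $x_{h+k}$ are both orthogonal to $\mathcal K_h$. As $x_{h+k}$ minimizes the $A$-norm of the error over the larger set $x_0+\mathcal K_{h+k}$, it is also the preconditioned iterate. □

In exact arithmetic, any acceleration of CG by $M_\tau$ thus concerns later systems, not the continuation of the run that generated it.

## 6 A comparison on a family of test matrices

In the Lanczos case, consider the preconditioners

$$M=L^{-T}(\tau T^{-1}\oplus\Sigma^{-1})L^{-1},\qquad \Sigma=\mathrm{diag}(\omega,1,\dots,1),\qquad \tau,\omega>0.\tag{6.1}$$

The LMP (3.4) has $\omega=1$. The positive definite members of (3.1) with $a=\delta^2\rho$ have $\omega=1-\delta^2\rho^2e_h^TT^{-1}e_h\le1$. Our preconditioner has $\omega=g$.

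**Proposition 6.1** *Let $h\ge1$, $n\ge h+3$ and $k\ge1$. There is $A\succ0$, with $3k^2\le\kappa(A)\le16k^2$, such that after $h$ Lanczos steps from $e_1$ every preconditioner (6.1) with $\omega\le1$ satisfies*

$$\kappa(MA)\ge k^3\ge\kappa(A)^{3/2}/64.$$

*Proof* In (2.2), let $T$ be tridiagonal with unit diagonal and off-diagonal entries $\varepsilon$, and let

$$C=k\,e_1e_h^T,\qquad Z=k^2\begin{pmatrix}3&1\\1&2\end{pmatrix}\oplus I_{m-2}.$$

First take $\varepsilon=0$. Then $S\succeq k^2I_2\oplus I_{m-2}\succeq D^2/2$, so $A\succ0$, and (2.3) gives $\|A^{-1}\|\le3$. The row sums give $\|A\|\le5k^2$.

By continuity, we may fix $\varepsilon>0$ so small that $A\succ0$ and $\kappa(A)\le16k^2$. The diagonal entries $3k^2$ and $1$ show that $\kappa(A)\ge3k^2$. The Lanczos process from $e_1$ reproduces $T$ and $C$.

The lower left block of $AM=L(\tau I_h\oplus S\Sigma^{-1})L^{-1}$ is $(\tau I_m-S\Sigma^{-1})G$, where $G=k\,e_1(T^{-1}e_h)^T$. Since $S_{21}=k^2$, the second row of this block has norm

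$$\frac{k^3}{\omega}\,\|T^{-1}e_h\|\ \ge\ k^3\,e_h^TT^{-1}e_h\ \ge\ \frac{k^3}{e_h^TTe_h}=k^3.$$

Hence $\sigma_n(MA)\ge k^3$. On the other hand $MAe_n=e_n$, so $\sigma_1(MA)\le1$. □

On the same matrices, Theorem 4.2 gives $\kappa(M_\tau A)\le16k^2$ for every $\tau\in\mathcal J$.

## 7 Conclusions

From $h<n$ Lanczos steps on a positive definite matrix, one can cluster $h-1$ singular values and $h$ eigenvalues without increasing the Euclidean condition number. Neither multiplicity can be raised for almost any $A$. When $n\ge h+5$, no decrease of the condition number can be guaranteed from the data, and the eigenvalue count together with the bound on the condition number characterizes the class (3.2) with $\tau\in\mathcal J$, up to scaling. We have not treated indefinite matrices or rounding errors, and we make no claim about performance within Truncated Newton methods.

## Appendix

The key to Theorem 4.2 is that $AM_\tau$ and its inverse have the same structure, to which Proposition 4.1 applies.

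**Lemma 7.1** *Let $c>0$, and let $\Omega\succeq0$ have order $m$. The matrix $X=c\,UD_0R^T+E\Omega V^T$ satisfies*

$$\sigma_j(X)\le\lambda_j(cD_0\oplus\Omega),\qquad j=1,\dots,n.$$

*Proof* Put $\Lambda=cD_0\oplus\Omega$, $P_0=(U\mid E)$ and $Q_0=(R\mid V)$, so that $X=P_0\Lambda Q_0^T$. The singular value decomposition of $G$ shows that $D_0^{-1}G^T=G^TD^{-1}$. Call this matrix $F$. Then $U^TE=F$ and $R^TV=-F$, and therefore

$$P_0^TP_0+Q_0^TQ_0=\begin{pmatrix}I_h&F\\F^T&I_m\end{pmatrix}+\begin{pmatrix}I_h&-F\\-F^T&I_m\end{pmatrix}=2I_n.$$

Now apply Proposition 4.1 to $P=P_0\Lambda^{1/2}$ and $Q=Q_0\Lambda^{1/2}$. These satisfy $PQ^T=X$ and $P^TP+Q^TQ=2\Lambda$. □

We also need two identities. Let $M=L^{-T}(\tau T^{-1}\oplus\Sigma^{-1})L^{-1}$, with any $\Sigma\succ0$. Then $AM=L(\tau I_h\oplus S\Sigma^{-1})L^{-1}$. The block columns of $L$ are $UD_0$ and $E$, and the block rows of $L^{-1}$ are $R^T$ and $DV^T$. Hence

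$$AM=\tau\,UD_0R^T+E\,(S\Sigma^{-1}D)\,V^T,\tag{7.1}$$

$$(AM)^{-1}=\tau^{-1}UD_0R^T+E\,(\Sigma S^{-1}D)\,V^T.\tag{7.2}$$

The matrices $AM$ and $MA=(AM)^T$ have the same singular values.

**Proof of Theorem 4.2** Positive definiteness is clear from (3.3). A vector in $(\mathcal K+A\mathcal K)^\perp$ has the form $Ef$ with $G^Tf=0$. Then $Df=f$, and $Ef$ is fixed by $L^{-1}$ and by $L^{-T}$. This proves (a).

By (2.2) and (3.3),

$$M_\tau A=L^{-T}\left(\tau I_h\oplus D^{-1}S\right)L^T.\tag{7.3}$$

Thus $\mu_j=\lambda_j(D^{-1}S)$, and (b) follows from Lemma 2.1(i).

Now take $\Sigma=D$. The matrices in parentheses in (7.1) and (7.2) become $S$ and $\hat S^{-1}$, which are both symmetric positive definite. We apply Lemma 7.1 to (7.1), and then to (7.2), taking reciprocals in the second case. This gives

$$\lambda_j(\tau D_0^{-1}\oplus\hat S)\le\sigma_j(M_\tau A)\le\lambda_j(\tau D_0\oplus S),\qquad j=1,\dots,n.\tag{7.4}$$

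Since $I_h\preceq D_0\preceq gI_h$, item (d) follows from (7.4) and Lemma 2.1(i).

By (7.3), $M_\tau Ax=\tau x$ on $\mathcal K$. Moreover, $AR\xi\in\mathcal K$ exactly when $C\xi=0$. Lemma 3.1 therefore gives $h-r$ singular values equal to $\tau$.

The matrix $D_0$ has $h-r$ eigenvalues equal to $1$. Let $\Gamma$ be the diagonal matrix of the other $r$. Each of the three ordered lists in (7.4) contains $h-r$ copies of $\tau$. Deleting these copies changes the three counting functions by the same amount, so it preserves the inequalities:

$$\lambda_j(\tau\Gamma^{-1}\oplus\hat S)\le s_j\le\lambda_j(\tau\Gamma\oplus S),\qquad j=1,\dots,m+r.$$

Consequently,

$$\lambda_j(\hat S)\le s_{j+r},\qquad s_j\le\lambda_j(S),\qquad j=1,\dots,m,\tag{7.5}$$

and Lemma 2.1(i) gives (c).

Finally, if $\tau\in\mathcal J$, then Lemma 2.1(ii) gives

$$\lambda_1(A)\le\theta\le\tau/g\le\tau\le\tau g\le\eta\le\lambda_n(A).$$

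Hence (e) follows from (b) and (d). □

For Theorem 4.3 we use a standard fact about matrices of maximal rank.

**Lemma 7.2** *Let $\Phi(S)$ be a matrix whose entries are polynomials in the entries of a symmetric matrix $S$. Then $\Phi$ attains its maximal rank at almost every $S$. At any point of maximal rank, if $p^T\Phi(S)=0$ and $\Phi(S)x=0$, then*

$$p^T\,\Phi'(S)[H]\,x=0\quad\text{for every symmetric }H,$$

*where $\Phi'(S)[H]$ is the derivative in the direction $H$.*

*Proof* The first claim holds because a nonzero polynomial vanishes only on a null set. For the second, let the maximal rank be $k$, and assume $p,x\neq0$. Change the row and column bases so that $\Phi(S)=I_k\oplus0$, and so that $p$ and $x$ are the $(k+1)$-th unit vectors. The leading minor of order $k+1$ of $\Phi(S+tH)$ vanishes identically. It also equals $t\,p^T\Phi'(S)[H]x+O(t^2)$. □

Note that if $p^THx=0$ for every symmetric $H$, then $p=0$ or $x=0$. To see this, take $H=px^T+xp^T$.

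**Proof of Theorem 4.3** Throughout, $A=A_0+ESE^T$.

*Eigenvalues in* (a). Divisibility of $\det(\lambda I_n-MA)$ by $(\lambda-\tau)^{h+1}$ is a system of polynomial equations in $S$. It suffices to show that this system fails at one point. For $S=tI_m$ we have $\det(MA)=t^m\det M\det T$. If $h+1$ eigenvalues were equal to $\tau$, then

$$|\det(MA)|\le\tau^{h+1}\|MA\|^{m-1}=O(t^{m-1}),$$

which is impossible for large $t$.

*Singular values in* (a). Put $W=\tau^2(M^TM)^{-1}$. Since $(MA)(MA)^T-\tau^2I_n=M(A^2-W)M^T$, the multiplicity of $\tau$ is the dimension of $\mathcal N=\ker(A^2-W)$. Define

$$\Phi_0(S)=A^2-W,$$
$$\Phi_1(S)=E^T(A^2-W)R=E^T(A_0Y-WR)+SC,$$
$$\Phi_2(S)=E^TAW^{-1}Y=E^TA_0W^{-1}Y+SE^TW^{-1}Y.$$

For almost every $S\succ0$ all three have maximal rank. Fix such an $S$. Since $\Phi_1(tI_m)/t\to C$ as $t\to\infty$, the rank of $\Phi_1(S)$ is at least $r$.

Lemma 7.2, applied to $\Phi_0$ with $p=x\in\mathcal N$, gives

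$$(E^TAx)^TH\,(E^Tx)=0\quad\text{for every symmetric }H.$$

Thus every $x\in\mathcal N$ satisfies $E^Tx=0$ or $E^TAx=0$. A vector space is not the union of two proper subspaces, so one of the following cases holds.

(i) $\mathcal N\subseteq\mathcal K$. Every $x=R\xi\in\mathcal N$ satisfies $\Phi_1(S)\xi=0$. Hence $\dim\mathcal N\le h-r$.

(ii) $A\mathcal N\subseteq\mathcal K$. For $x\in\mathcal N$ write $Ax=R\xi$. Then $Wx=A^2x=Y\xi$, so $x=W^{-1}Y\xi$ and $\Phi_2(S)\xi=E^TAx=0$. If $\Phi_2(S)$ has rank $m$, then $\dim\mathcal N\le h-m\le h-r$. Otherwise $\Phi_2(S)$ has a left null vector $p\ne0$, and Lemma 7.2 gives
$$0=p^THE^TW^{-1}Y\xi=p^THE^Tx$$
for every symmetric $H$. Thus $E^Tx=0$ for every $x\in\mathcal N$, and case (i) applies.

*Item* (b). Since $M\succ0$, the matrix $MA$ is diagonalizable. Hence the symmetric matrix $\Phi(S)=A-\tau M^{-1}$ has nullity at least $h$ for every $S\succ0$. At a point $S\succ 0$ of maximal rank, Lemma 7.2 gives $(E^Tx)^TH(E^Tx)=0$ for every null vector $x$ and every symmetric $H$. The kernel is therefore contained in $\mathcal K$, and it equals $\mathcal K$ by dimension. This means that $Y=\tau M^{-1}R$. □

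**Proof of Theorem 4.5** Let $\mathcal F=(\mathcal K+A\mathcal K)^\perp$. This space depends only on the data and has dimension $n-h-r$. For $A\in\mathcal A$ and orthonormal $f_1,f_2\in\mathcal F$, put $\Pi=I_n-f_1f_1^T-f_2f_2^T$ and

$$\hat A=\Pi A\Pi+\lambda_1(A)f_1f_1^T+\lambda_n(A)f_2f_2^T.$$

Then $\hat AR=\Pi Y=Y$, and $\hat A$ has the same extreme eigenvalues as $A$. In particular $\hat A\in\mathcal A$. Moreover,

$$\sigma_1(M\hat A)\le\lambda_1(A)\|Mf_1\|,\qquad \sigma_n(M\hat A)\ge\lambda_n(A)\|Mf_2\|.\tag{7.6}$$

Ordering $f_1,f_2$ so that $\|Mf_2\|\ge\|Mf_1\|$ proves (a).

For (b), the relation $MY=\tau R$ gives $L^TMLR=\tau RT^{-1}$. By symmetry and positive definiteness,

$$M=L^{-T}(\tau T^{-1}\oplus\Sigma^{-1})L^{-1}\quad\text{for some }\Sigma\succ0.\tag{7.7}$$

Take $S=tI_m$. As $t\to0$, relations (7.1) and (2.3) give $\|AM\|\to\tau g$ and $\|A\|\to\eta$. As $t\to\infty$, relations (7.2) and (2.3) give $\|(AM)^{-1}\|\to g/\tau$ and $\|A^{-1}\|\to1/\theta$. This proves (b).

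In (c), the second statement implies the first by Theorem 4.2. Assume the first statement. We proceed in three steps.

*Step 1: normalization.* By (7.6), the inequality $\kappa(M\hat A)\le\kappa(\hat A)$ forces $\|Mf_2\|\le\|Mf_1\|$. Exchanging the two vectors gives equality for every orthonormal pair in $\mathcal F$. Since $\dim\mathcal F\ge4$, any two unit vectors of $\mathcal F$ are orthogonal to a common third one. Hence $\|Mf\|$ equals a constant $c$ on the unit sphere of $\mathcal F$. Replace $M$ by $M/c$ and set $\tau=\nu/c$. It remains to prove that $\tau\in\mathcal J$ and $M=M_\tau$.

*Step 2: location of the singular values.* Now (7.6) and $\kappa(M\hat A)\le\kappa(\hat A)$ force $\sigma_1(M\hat A)=\lambda_1(A)$ and $\sigma_n(M\hat A)=\lambda_n(A)$. Given $A\in\mathcal A$ and $x\in\mathbb R^n$, we can choose $f_1,f_2$ orthogonal to both $x$ and $Ax$, again because $\dim\mathcal F\ge4$. Then $\hat Ax=Ax$, so

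$$\lambda_1(A)\|x\|\le\|MAx\|\le\lambda_n(A)\|x\|\qquad\text{for all }A\in\mathcal A,\ x\in\mathbb R^n.\tag{7.8}$$

Theorem 4.3(b) gives $MY=\tau R$, so $M$ has the form (7.7). Item (b) and (7.8) then give $\tau g\le\eta$ and $\tau\ge g\theta$, that is, $\tau\in\mathcal J$.

*Step 3: identification of $\Sigma$.* Take $S=tI_m$ and let $t\to\infty$. By (7.1) and (2.3),

$$\|AM\|/t\to\|\Sigma^{-1}D\|,\qquad \|A\|/t\to1.$$

Hence (7.8) gives $\|\Sigma^{-1}D\|\le1$, which means $D^2\preceq\Sigma^2$.

Next take $S=tD^2$, so that $\hat S=tI_m$, and let $t\to0$. By (7.2) and (2.3),

$$t\,\|(AM)^{-1}\|\to\|\Sigma D^{-1}\|,\qquad t\,\|A^{-1}\|\to1.$$

Hence (7.8) gives $\|\Sigma D^{-1}\|\le1$, which means $\Sigma^2\preceq D^2$.

Thus $\Sigma^2=D^2$. Both matrices are positive definite, so $\Sigma=D$ and $M=M_\tau$. □
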